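\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eC}{\epsilon_C^*}

\begin{document}

\title{Validity of the Maximum Privacy Loss Bound:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MPL algorithm of Askin, Kutta and Dette turns output samples of a randomized algorithm into a lower confidence bound for its privacy parameter. Their main theorem says that this bound attains its nominal level asymptotically. We give a short proof, in which one deterministic inequality controls the selection step and a pointwise central limit theorem does the rest. The same argument covers discrete and continuous algorithms, all dimensions, tied maxima and vanishing densities. We also show that the tuning conditions printed with the original theorem need corrections in the continuous case, without which its conclusions are false.
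\end{abstract}

\begin{IEEEkeywords}
Differential privacy, confidence intervals, sample splitting, kernel density estimation
\end{IEEEkeywords}

\section{Introduction}

\textit{Differential Privacy} (DP) \cite{DMNS} limits what the output of a randomized algorithm $A$ can reveal about a single person. Two databases are called \textit{adjacent} if they differ in exactly one entry.

\begin{definition}
The algorithm $A$ satisfies $\epsilon$-DP if
\begin{equation}\label{eq_DP}
\PP(A(x)\in E)\le e^{\epsilon}\,\PP(A(x')\in E)
\end{equation}
for all adjacent $x,x'$ and all measurable sets $E$.
\end{definition}

We assume that $A(x)$ has either a mass function $f_x$ on $\mathbb{N}$ ($A$ is \textit{discrete}) or a continuous density $f_x$ on $\mathbb{R}^d$ ($A$ is \textit{continuous}). Then \eqref{eq_DP} holds for all $E$ if and only if $f_x\le e^\epsilon f_{x'}$ everywhere. For one direction we integrate, and for the other we take the open set $E=\{f_x>e^\epsilon f_{x'}\}$. The best privacy parameter is therefore the supremum of the \textit{loss function}
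$$
\ell_{x,x'}(t):=|\ln f_x(t)-\ln f_{x'}(t)|,
$$
which is read as $0$ where both densities vanish \cite[Theorem 1]{AKD}.

Given adjacent pairs $(x_1,x_1'),\dots,(x_B,x_B')$ and a non-empty compact set $C$ of outputs, Askin, Kutta and Dette \cite{AKD} study
$$
\eC:=\max_{1\le j\le B}\ \sup_{t\in C}\ \ell_{x_j,x_j'}(t).
$$
Their MPL (Maximum Privacy Loss) algorithm selects a pair and an output by maximizing an empirical loss. It then computes a lower bound $LB$ from fresh samples. Their main result \cite[Theorem 2]{AKD} states that $\PP(LB\le\eC)\to1-\alpha$ if $0<\eC<\infty$, and that $LB\to\eC$ in probability otherwise. This is the theorem we prove here.

\subsubsection*{\textbf{Related work}}
Sampling methods for pure DP that precede MPL include the tests of \cite{StatDP} and DP-Sniper \cite{Sniper}, which already puts a floor under small probabilities. Among later works, \cite{Gorla} gives finite sample guarantees for a histogram estimator, under a Lipschitz condition that keeps the densities away from zero. Lower bounds for R\'enyi DP are derived in \cite{KAD}, and a two-step auditor for $f$-DP in \cite{fDP}. These results concern other statistics and do not give the limiting coverage of MPL.

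The only earlier proof of the theorem that we know is the one in the appendix of \cite{AKD}. It is written out for continuous algorithms with $d=1$, a unique best pair and $0<\eC<\infty$. We take two ideas from it: comparing the empirical loss with a truncated true loss, and conditioning on the first sample (data splitting, as in \cite{Cox}). That a floor can only decrease the target is also used in \cite{KAD}. Our key inequality is a weighted form of the usual comparison argument for M-estimators \cite[Theorem 5.7]{vdV}. Obtaining uniform statements from subsequences is standard as well, see \cite{ACG}.

\subsubsection*{\textbf{The problem of small densities}}
If the densities have zeros in $C$, the empirical loss need not converge uniformly to the true loss. In \cite{AKD} this is met by constructing a neighborhood of the set of maximizers, proving uniform convergence inside it and establishing a gap outside it. This yields a rate for the empirical maximum. The second-step statistic is then expanded uniformly on the neighborhood and treated with the Berry--Esseen theorem.

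\subsubsection*{\textbf{This work}}
We need none of these steps, because only the true loss at the selected point matters. A single inequality, valid on all of $C$, bounds this loss from below. We use it once to get consistency and once more to get the rate (Section \ref{sec_3}). What remains is the delta method along a deterministic sequence of points (Section \ref{sec_4}). No result of \cite{AKD} is assumed. Even the uniform rate for kernel estimators, which \cite{AKD} quotes from \cite{Jiang}, is proved in the Appendix.

\subsubsection*{\textbf{Main contributions}}
\begin{itemize}
\item A short proof of both parts of \cite[Theorem 2]{AKD}, including the cases whose proofs are omitted there.
\item A correction of the second-step bandwidth and floor conditions for continuous algorithms, with counterexamples to the printed ones. For exact coverage we use only rate relations that the original proof uses too.
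\end{itemize}

\section{Statistical preliminaries}\label{sec_2}

We write $\lor$ and $\land$ for maximum and minimum, $\to_P$ for convergence in probability and $\Rightarrow$ for convergence in distribution. The relation $a_n\asymp a_n'$ means that $a_n/a_n'$ stays between two positive constants.

\subsection{Limit theorems}
We use two textbook results \cite[Proposition 2.27 and Theorem 3.8]{vdV}.

\textit{Lindeberg's theorem.} Consider sums of independent, centered variables, where all terms of the $n$th sum are bounded in absolute value by a constant that tends to $0$. If the variances of the sums tend to $V\ge0$, the sums converge in distribution to $\mathcal{N}(0,V)$.

\textit{Delta method.} Let $\theta_n\to\theta$, $c_n\to\infty$ and $c_n(T_n-\theta_n)\Rightarrow Z$. If $\phi$ is continuously differentiable near $\theta$, then $c_n(\phi(T_n)-\phi(\theta_n))\Rightarrow\nabla\phi(\theta)\cdot Z$.

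\subsection{Density estimation}
Let $X_1,\dots,X_n\sim f$ be independent. In the discrete case, $\tilde f(t)$ denotes the relative frequency of $t$. In the continuous case, we assume that $f$ is $\beta$-H\"older for some $\beta\in(0,1]$, that is $|f(t)-f(t')|\le L|t-t'|^\beta$ on $\mathbb{R}^d$, and we set
$$
\tilde f(t):=\frac{1}{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).
$$
As in \cite{AKD}, the kernel $K(u)=k(|u|)$ is a continuous probability density, $k$ is non-increasing, and $k(y)=\mathcal{O}(\exp(-y^\rho))$ for some $\rho>0$. The following notation lets us treat both cases together:
$$
\begin{array}{c|c|c}
 & \text{discrete} & \text{continuous}\\ \hline
c_n & \sqrt n & \sqrt{nh^d}\\
b_n & 0 & h^\beta\\
v(u) & u(1-u) & u\int K^2\\
r_n & M\sqrt{\ln(n)/n} & M\sqrt{\ln(n)}\,n^{-\frac{\beta}{2\beta+d}}
\end{array}
$$
Here $M$ is a sufficiently large constant. The next lemma collects standard facts (compare \cite{Parzen,Jiang}). Its proof is in the Appendix.

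\begin{lemma}\label{lem_kde}
In the continuous case, let $h\to0$ and $nh^d\to\infty$.
\begin{itemize}
\item[a)] Uniformly in $t\in C$, we have $\EE\tilde f(t)=f(t)+\mathcal{O}(b_n)$ and $c_n^2\operatorname{Var}\tilde f(t)=v(f(t))+\mathcal{O}(b_n)$.
\item[b)] If $t_n\to t$ in $C$ and $c_nb_n\to0$, then
$$c_n(\tilde f(t_n)-f(t_n))\Rightarrow\mathcal{N}(0,v(f(t))).$$
\item[c)] If $h\asymp n^{-1/(2\beta+d)}$, or if $f$ is discrete, then
$$\PP\big(\sup\nolimits_{C}|\tilde f-f|>r_n\big)\to0.$$
\end{itemize}
\end{lemma}

\section{Selection as a deterministic problem}\label{sec_3}

Choosing a pair and choosing an output is one maximization over the compact space $S:=\{1,\dots,B\}\times C$. For $s=(j,t)\in S$ we put
$$
p(s):=f_{x_j}(t),\quad q(s):=f_{x_j'}(t),\quad \ell(s):=\ell_{x_j,x_j'}(t),
$$
so that $\eC=\sup_S\ell$. For continuous algorithms we adopt the two regularity conditions of \cite{AKD}:
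\begin{itemize}
\item[(C1)] All $f_x$ are $\beta$-H\"older, for a common $\beta\in(0,1]$.
\item[(C2)] Every sequence in $C$ along which $\ell_{x,x'}$ tends to $\sup_C\ell_{x,x'}$ has a limit point at which this supremum is attained.
\end{itemize}
For discrete algorithms (C2) is automatic, since $C$ is finite. The following proposition involves no randomness.

\begin{proposition}\label{prop_sel}
Assume (C2), $\tau_n\to0$ and $0<r_n=o(\tau_n)$ with $\tau_n>0$. For infinitely many $n$, let $\tilde p_n,\tilde q_n$ be functions on $S$ within uniform distance $r_n$ of $p,q$, and let $s_n$ maximize
$$
\hat\ell_n:=|\ln(\tilde p_n\lor\tau_n)-\ln(\tilde q_n\lor\tau_n)|.
$$
Then the following holds along a subsequence.
\begin{itemize}
\item[i)] $s_n\to s_0$ for some $s_0\in S$ with $\ell(s_0)=\eC$.
\item[ii)] If $0<\eC<\infty$, then $p(s_0)$ and $q(s_0)$ are positive and distinct, and $\eC-\ell(s_n)=\mathcal{O}(r_n)$.
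\end{itemize}
\end{proposition}

\begin{IEEEproof}
Let $\ell_\tau:=|\ln(p\lor\tau)-\ln(q\lor\tau)|$ and $m:=p\land q$. A common floor can only move a ratio towards $1$, so $\ell_\tau\le\ell$. Moreover $\ell_\tau\to\ell$ pointwise as $\tau\to0$, also where one or both densities vanish. For all $u,u'$ we have
\begin{equation}\label{eq_ratio}
\Big|\frac{u'\lor\tau}{u\lor\tau}-1\Big|\le\frac{|u'-u|}{u\lor\tau}.
\end{equation}
Since $|\ln(1+y)|\le2|y|$ for $|y|\le1/2$, it follows for large $n$ that $|\hat\ell_n-\ell_{\tau_n}|\le4r_n/(m\lor\tau_n)$ on $S$. Combining this with $\ell(s_n)\ge\ell_{\tau_n}(s_n)$ and $\hat\ell_n(s_n)\ge\hat\ell_n(s)$ gives, for every $s\in S$,
\begin{equation}\label{eq_key}
\ell(s_n)\ge\ell_{\tau_n}(s)-\frac{4r_n}{m(s)\lor\tau_n}-\frac{4r_n}{m(s_n)\lor\tau_n}.
\end{equation}

i) Both fractions are at most $4r_n/\tau_n\to0$. Hence $\liminf\ell(s_n)\ge\ell(s)$ for every $s$, which means $\ell(s_n)\to\eC$. Pass to a subsequence on which the index $j$ is constant, and apply (C2).

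ii) The values $p(s_0),q(s_0)$ are positive and distinct because $0<\ell(s_0)<\infty$. Use \eqref{eq_key} again, now with $s=s_0$. By continuity both denominators tend to $m(s_0)>0$, and $\ell_{\tau_n}(s_0)=\eC$ for large $n$.
\end{IEEEproof}

The \textbf{key insight of this section} is that the two lower bounds on the denominators in \eqref{eq_key} can be used one after the other. The floor gives consistency. Consistency keeps the densities at $s_n$ away from zero, and this gives the rate.

\section{Validity of the lower bound}\label{sec_4}

\subsection{The procedure and its guarantee}

Fix $\alpha\in(0,1)$ and put $z:=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. MPL has two steps.

\textit{Selection.} For each pair, draw $n$ outputs from each database and form the estimators $\tilde p,\tilde q$ of Section \ref{sec_2}, with bandwidths $h,h'$. Let $\hat s$ maximize $|\ln(\tilde p\lor\tau_n)-\ln(\tilde q\lor\tau_n)|$ over $S$. Ties are broken by any measurable rule.

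\textit{Inference.} Given $s=(j,t)$, draw two fresh, independent samples of size $N>n$ from $A(x_j)$ and $A(x_j')$. Form $\tilde p^*(s),\tilde q^*(s)$ with a common bandwidth $h_{max}$. With a floor $\tau^*>0$, set $\hat p^*:=\tilde p^*\lor\tau^*$, $\hat q^*:=\tilde q^*\lor\tau^*$ and
\begin{align*}
LB(s)&:=|\ln\hat p^*(s)-\ln\hat q^*(s)|-\frac{z}{c_N}\,\sigma\big(\hat p^*(s),\hat q^*(s)\big),\\
\sigma^2(u,w)&:=v(u)/u^2+v(w)/w^2.
\end{align*}
The output is $LB:=LB(\hat s)$. Here and below, $c_N$ and $b_N$ are computed from $N$ and $h_{max}$.

With $\gamma_0:=\frac{2\beta}{d(2\beta+d)}$, the parameters are chosen as follows. Condition (D) is for discrete algorithms and the others are for continuous ones.
\begin{itemize}
\item[(D)] $\tau_n\asymp\ln(n)/\sqrt n$, and $\tau^*$ follows the same rule (with $n$ or with $N$).
\item[(C3)] $h,h'\asymp n^{-\frac1{2\beta+d}}$ and $\tau_n\asymp n^{-\frac\beta{2\beta+d}}\ln(n)$.
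\item[(C4)] $N=\mathcal{O}(n^{1+\nu})$ for some $\nu\ge0$, $\tau^*\to0$, and $h_{max}\asymp N^{-\frac1{2\beta+d}-\gamma}$ with $\frac{\nu}{1+\nu}\gamma_0<\gamma<\gamma_0$.
\item[(C5)] If $p$ or $q$ has a zero in $S$, then $b_N+c_N^{-2}=o(\tau^*)$.
\end{itemize}
Both (D) and (C3) give $r_n=o(\tau_n)$. Under (C4) we have $c_N^2\asymp N^{d(\gamma_0-\gamma)}$, $c_N^2b_N^2\asymp N^{-(2\beta+d)\gamma}$ and $r_n^2\asymp n^{-d\gamma_0}\ln(n)$. Therefore
\begin{equation}\label{eq_rates}
c_N\to\infty,\qquad c_Nb_N\to0,\qquad c_Nr_n\to0.
\end{equation}
This is all we use about $N$ and $h_{max}$. The first two relations require only $0<\gamma<\gamma_0$, and they are trivial for discrete algorithms. Condition (C5) is met, for instance, by $\tau^*=1/c_N$.

\begin{theorem}\label{thm_main}
Let $A$ be discrete with (D), or continuous with (C1)--(C4).
\begin{itemize}
\item[i)] If $0<\eC<\infty$, then
$$\lim_{n\to\infty}\PP(LB\le\eC)=1-\alpha.$$
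\item[ii)] If $\eC\in\{0,\infty\}$, and (C5) holds in the continuous case, then $LB\to_P\eC$.
\end{itemize}
If the range of $\gamma$ in (C4) is widened to $0<\gamma<\gamma_0$, then ii) still holds, and in case i) we have $\liminf\PP(LB\le\eC)\ge1-\alpha$.
\end{theorem}

The conclusions i) and ii) and the assumptions on $A$ are those of \cite[Theorem 2]{AKD}. The tuning conditions differ from the printed ones in three places.
\begin{enumerate}
\item Bandwidths and floors are specified in \cite{AKD} with $\mathcal{O}$, but used as exact orders (for example to conclude $r_n=o(\tau_n)$). We write $\asymp$.
\item The printed range in (C4) is $\gamma>\nu/(6(1+\nu))$. The original proof uses all three relations in \eqref{eq_rates}, but that range does not imply them. For $N\asymp n^{1+\nu}$, our range is equivalent to \eqref{eq_rates}.
\item Condition (C5) does not appear in \cite{AKD}. It concerns only part ii), and only continuous densities with a zero in $C$.
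\end{enumerate}
Section \ref{subsec_ex} shows that the theorem is false without changes 2) and 3).

\subsection{Proof of Theorem \ref{thm_main}}

\textit{Step 1: Reduction to deterministic points.}
Let $G_n$ be the event that $\tilde p,\tilde q$ are within uniform distance $r_n$ of $p,q$ on $S$. By Lemma \ref{lem_kde}c), $\PP(G_n)\to1$. Let $S_n\subset S$ be the (non-random) set of values that $\hat s$ takes on $G_n$. Conditionally on the first step, $LB$ has the law of $LB(s)$ at $s=\hat s$. So for any interval $I$ and any $a\in[0,1]$,
$$
|\PP(LB\in I)-a|\le\PP(G_n^c)+\sup_{s\in S_n}|\PP(LB(s)\in I)-a|.
$$
If the supremum does not tend to $0$, there are points $s_n\in S_n$, for infinitely many $n$, at which the deviation exceeds a fixed positive number. Proposition \ref{prop_sel} applies to these points. The same reasoning works for one-sided deviations. It is therefore enough to prove each claim for $LB(s_n)$, where $s_n\to s_0$ is a deterministic (sub)sequence with the properties in Proposition \ref{prop_sel}.

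\textit{Step 2: The case $0<\eC<\infty$.}
By Lemma \ref{lem_kde}b), the independent variables
$$
c_N(\tilde p^*(s_n)-p(s_n))\quad\text{and}\quad c_N(\tilde q^*(s_n)-q(s_n))
$$
have centered normal limits with variances $v(p(s_0))$ and $v(q(s_0))$. Recall that $p(s_0),q(s_0)$ are positive and distinct. Thus the floor $\tau^*$ is inactive with probability tending to $1$, and
$$
\sigma(\hat p^*(s_n),\hat q^*(s_n))\to_P\sigma_0:=\sigma(p(s_0),q(s_0))>0.
$$
(In the discrete case, $\sigma_0=0$ would force $p(s_0)=q(s_0)=1$.) Also, $|\ln u-\ln w|$ is smooth near $(p(s_0),q(s_0))$, with gradient $\pm(1/u,-1/w)$. The delta method yields
\begin{equation}\label{eq_limit}
c_N\big(LB(s_n)-\ell(s_n)\big)\Rightarrow\mathcal{N}(-z\sigma_0,\sigma_0^2).
\end{equation}
The limit law gives mass $\Phi(z)=1-\alpha$ to $(-\infty,0]$. As $\ell(s_n)\le\eC$, this proves the $\liminf$ statement.

For i) it remains to check that $c_N(\eC-\ell(s_n))\to0$, so that $\eC$ may replace $\ell(s_n)$ in \eqref{eq_limit}. In the continuous case this quantity is $\mathcal{O}(c_Nr_n)=o(1)$. In the discrete case it is eventually $0$, since $S$ is finite and $s_n\to s_0$.

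\textit{Step 3: The case $\eC\in\{0,\infty\}$.}
Put $a_n:=p(s_n)\lor\tau^*$. Then $b_N+c_N^{-2}=o(a_n)$. This follows from (D) or (C5) if $p$ has a zero, and from $\min_Sp>0$ otherwise. By \eqref{eq_ratio} and Lemma \ref{lem_kde}a),
$$
\EE\Big(\frac{\hat p^*(s_n)}{a_n}-1\Big)^2=\mathcal{O}\Big(\frac{b_N^2}{a_n^2}+\frac{a_n+b_N}{c_N^2a_n^2}\Big)=o(1).
$$
Hence $\ln\hat p^*(s_n)=\ln a_n+o_P(1)$ and $c_N^2\hat p^*(s_n)\to_P\infty$, and likewise for $q$. The term $z\sigma/c_N$ in $LB(s_n)$ is therefore $o_P(1)$, and
$$
LB(s_n)=|\ln(p(s_n)\lor\tau^*)-\ln(q(s_n)\lor\tau^*)|+o_P(1).
$$
If $\eC=0$, then $p=q$ and the leading term is $0$. If $\eC=\infty$, exactly one of $p(s_0),q(s_0)$ vanishes. One logarithm then tends to $-\infty$ and the other to a finite limit. This proves ii). \hfill$\blacksquare$

\subsection{Necessity of the corrections}\label{subsec_ex}

The following examples play no role in the proof. Both use $B=d=\beta=1$ (so $\gamma_0=2/3$), $\alpha<1/2$ and the kernel $K(u)=(1-|u|)\lor0$.

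\begin{example}[Bandwidth]\label{ex_band}
\normalfont
Consider the Laplace Mechanism with $p(t)=e^{-|t|}/2$, $q(t)=e^{-|t-1|}/2$ and $C=[0,1/4]$. On $C$ we have $\ell(t)=1-2t$, so $\eC=1$ and (C1), (C2) hold. Take $h=h'=n^{-1/3}$, $\tau_n$ as in (C3) and $N=\lceil n^{1+\nu}\rceil$ with $\nu>0$. We show in the Appendix that
\begin{equation}\label{eq_over}
\liminf_{n\to\infty}\PP(LB\le\eC)>1-\alpha\quad\text{if }\ 0<\gamma\le\tfrac{\nu}{1+\nu}\gamma_0.
\end{equation}
This includes $\nu=1$, $\gamma=1/6$, which the printed condition allows.

If instead $\gamma\ge\gamma_0$, take $h_{max}=\frac\alpha4N^{-1/3-\gamma}$. The probability that some fresh observation lies within $h_{max}$ of the selected point is at most $2Nh_{max}\le\alpha/2$. If none does, then $\hat p^*=\hat q^*=\tau^*$ and $LB<0$. So the coverage is at least $1-\alpha/2$. For $d=\beta=1$, the range in (C4) thus cannot be extended at either end.
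\end{example}

\begin{example}[Floor]
\normalfont
Let $C=\{0\}$ and let $q$ vanish near $0$, so that $\hat q^*=\tau^*$ for large $n$. If $p(0)>0$ and $\tau^*=e^{-N}$, then $\eC=\infty$. But $LB\to-\infty$, because the estimated loss is $\mathcal{O}(N)$ while $\sigma/c_N$ grows exponentially.

If $p$ also vanishes near $0$, then $\eC=0$ and eventually $LB=-z(2\int K^2)^{1/2}(c_N^2\tau^*)^{-1/2}$. Part ii) therefore forces $c_N^{-2}=o(\tau^*)$.

Suppose that this holds, but that $h_{max}\ge\eta\tau^*$ along a subsequence for some $\eta>0$. Let $p(t)=6|t|/\eta$ near $0$, so that again $\eC=0$. Along the subsequence, $\tilde p^*(0)$ has mean $2h_{max}/\eta\ge2\tau^*$ and variance $\mathcal{O}(h_{max}/c_N^2)=o(h_{max}^2)$. It follows that $LB\ge\ln2-o_P(1)$. Both terms in (C5) are thus needed.
\end{example}

\section{Conclusion}

The asymptotic validity of MPL follows from inequality \eqref{eq_key} and a central limit theorem at a single moving point. The argument does not depend on the shape of the set of maximizers, and it uses nothing about the first-step estimators beyond a uniform error bound. It also separates two effects of undersmoothing. Every $0<\gamma<\gamma_0$ makes $LB$ a valid lower bound, while the extra relation $c_Nr_n\to0$ ensures that it is not conservative.

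\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{AKD} \"O. Askin, T. Kutta, and H. Dette, ``Statistical quantification of differential privacy: A local approach,'' in \emph{IEEE Symposium on Security and Privacy}, 2022. arXiv:2108.09528.
\bibitem{StatDP} Z. Ding, Y. Wang, G. Wang, D. Zhang, and D. Kifer, ``Detecting violations of differential privacy,'' in \emph{ACM CCS}, 2018.
\bibitem{Sniper} B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev, ``DP-Sniper: Black-box discovery of differential privacy violations using classifiers,'' in \emph{IEEE Symposium on Security and Privacy}, 2021.
\bibitem{Gorla} D. Gorla, L. Jalouzot, F. Granese, C. Palamidessi, and P. Piantanida, ``On the (im)possibility of estimating various notions of differential privacy,'' arXiv:2208.14414, 2022.
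\bibitem{KAD} T. Kutta, \"O. Askin, and M. Dunsche, ``Lower bounds for R\'enyi differential privacy in a black-box setting,'' arXiv:2212.04739, 2022.
\bibitem{fDP} \"O. Askin, H. Dette, M. Dunsche, T. Kutta, Y. Lu, Y. Wei, and V. Zikas, ``General-purpose $f$-DP estimation and auditing in a black-box setting,'' arXiv:2502.07066, 2025.
\bibitem{Cox} D. R. Cox, ``A note on data-splitting for the evaluation of significance levels,'' \emph{Biometrika}, vol. 62, 1975.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{ACG} D. W. K. Andrews, X. Cheng, and P. Guggenberger, ``Generic results for establishing the asymptotic size of confidence sets and tests,'' \emph{Journal of Econometrics}, vol. 218, 2020.
\bibitem{Jiang} H. Jiang, ``Uniform convergence rates for kernel density estimation,'' in \emph{ICML}, PMLR 70, 2017, pp. 1694--1703.
\bibitem{Parzen} E. Parzen, ``On estimation of a probability density function and mode,'' \emph{Annals of Mathematical Statistics}, vol. 33, 1962.
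\end{thebibliography}

\appendices
\section{Proofs and technical details}

\subsection{Proof of Lemma \ref{lem_kde}}

a) In the discrete case these are the binomial moments. In the continuous case, substitution and H\"older continuity give for $l=1,2$
\begin{align}\label{eq_mom}
h^{-d}\,\EE K^l\Big(\frac{t-X_1}{h}\Big)&=\int K^l(u)f(t-hu)\,du\\
&=f(t)\int K^l+\mathcal{O}(h^\beta).\nonumber
\end{align}
The case $l=1$ is the mean. To get $c_n^2\operatorname{Var}\tilde f(t)$, subtract $h^d(\EE\tilde f(t))^2$ from the case $l=2$. This term is $\mathcal{O}(h^\beta)$ on $C$.

b) The variable $c_n(\tilde f(t_n)-\EE\tilde f(t_n))$ is a sum of independent, centered terms bounded by $\mathcal{O}(1/c_n)$. By a), its variance tends to $v(f(t))$ and the scaled bias tends to $0$. Lindeberg's theorem applies.

c) In the discrete case, use Chebyshev's inequality at each of the finitely many points of $C$. In the continuous case, choose a set $T\subset C$ of $\mathcal{O}((n/h)^d)$ points such that every $t\in C$ is within $h/n$ of some $t'\in T$. Let $\tilde f^\pm$ be the estimators built from $K^\pm(u):=k((|u|\mp1/n)\lor0)$. Since $k$ is non-increasing,
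$$
\tilde f^-(t')\le\tilde f(t)\le\tilde f^+(t').
$$
In polar coordinates, the tail bound on $k$ gives $\int K^\pm=1+\mathcal{O}(1/n)$ and $\int K^\pm(u)|u|^\beta du=\mathcal{O}(1)$. As in \eqref{eq_mom}, we obtain uniformly in $t$
$$
\EE\tilde f^\pm(t')-f(t)=\mathcal{O}(1/n+h^\beta)=o(r_n).
$$
By Bernstein's inequality, an average of $n$ i.i.d. variables in $[0,H]$ with variance at most $V$ deviates from its mean by more than $y$ with probability at most $2\exp(-ny^2/(2V+2Hy/3))$. For $\tilde f^\pm(t')$ we can take $H=k(0)h^{-d}$ and $V=H\,\EE\tilde f^\pm(t')=\mathcal{O}(h^{-d})$. With $y=r_n/2$, the bound is at most $2n^{-\lambda M^2}$ for large $n$, where $\lambda>0$ does not depend on $M$. Since $|T|$ grows polynomially in $n$, a union bound proves the claim for large $M$. \hfill$\blacksquare$

\subsection{Details for Example \ref{ex_band}}

We prove \eqref{eq_over} by showing that the selected point $\hat s\in C$ misses the maximizer $0$ by order $h$ with non-vanishing probability. Note that $nh^3=1$. On $G_n$ and for large $n$ we have $\tilde p>\tilde q\ge1/10>\tau_n$ on $C$, so the empirical loss is $\hat\ell=\ln\tilde p-\ln\tilde q$.

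Let $f\in\{p,q\}$. By Lemma \ref{lem_kde}a), both $\tilde f(0)$ and $\tilde f(2h)$ equal $f(0)+\mathcal{O}_P(h)$. Hence
$$
\frac{\ln\tilde f(2h)-\ln\tilde f(0)}{h}=\frac{\tilde f(2h)-\tilde f(0)}{hf(0)}+o_P(1).
$$
The fraction on the right has bounded mean and is a sum of i.i.d. terms of size $\mathcal{O}(h)$. Its variance tends to $2\int K^2/f(0)$, because the two kernel windows do not overlap. The samples for $p$ and $q$ are independent. By Lindeberg's theorem, $(\hat\ell(2h)-\hat\ell(0))/h$ is therefore asymptotically normal with positive variance, up to a bounded deterministic shift. So for some $\kappa>0$ and all large $n$,
\begin{equation}\label{eq_jump}
\PP\big(\hat\ell(2h)>\hat\ell(0)+h\big)\ge3\kappa.
\end{equation}

Next, $\tilde f$ is Lipschitz, and $f,|f'|\le1/2$. This gives $|\EE\tilde f'(t)|\le1/2$ and
$$
\operatorname{Var}\tilde f'(t)\le\PP(|X_1-t|\le h)/(nh^4)\le1,
$$
so that $\EE|\tilde f'(t)|\le3/2$. Put $a:=\kappa/30$. On $G_n$,
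$$
\sup_{0\le t\le ah}|\hat\ell(t)-\hat\ell(0)|\le10\int_0^{ah}\big(|\tilde p'|+|\tilde q'|\big).
$$
The right side has mean at most $\kappa h$, so it exceeds $h$ with probability at most $\kappa$. Together with \eqref{eq_jump}, this shows $\PP(G_n\cap\{\hat s>ah\})\ge\kappa$ for large $n$.

The assumption $\gamma\le\frac{\nu}{1+\nu}\gamma_0$ keeps $c_Nh$ away from zero. Hence there is a constant $w>0$ with $c_N(\eC-\ell(s))=2c_Ns\ge w$ for all $s\in C$ with $s>ah$. The limit \eqref{eq_limit} requires only $0<\gamma<\gamma_0$, and here always $s_0=0$. By the subsequence argument of Step 1, for each fixed $y$,
$$
\PP\big(c_N(LB(s)-\ell(s))\le y\big)\to\Phi(z+y/\sigma_0)
$$
uniformly in $s\in S_n$. We condition on the first step and use $y=w$ if $\hat s>ah$, and $y=0$ otherwise. The lower limit of the coverage is then at least
$$
(1-\kappa)\Phi(z)+\kappa\,\Phi(z+w/\sigma_0)>1-\alpha,
$$
which is \eqref{eq_over}. \hfill$\blacksquare$

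\end{document}
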